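# Optimal Stability of Online Spatiotemporal Covariance Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatiotemporal covariance filter learns both its graph and its coefficients from one data stream, so its output carries two coupled errors. The stability theorem of Cavallo, Sabbaqi and Isufi bounds them by a quantity that is linear in the number of variables $N$ and in the temporal memory $T$. We prove a non-asymptotic bound that has no factor $N$, allows temporally dependent data, and needs no condition on the eigenvalues. For independent centered data, our covariance term is smaller by a factor of at least $N\sqrt T$, and its constant is attained for every data distribution. We also show that the last online iterate contributes an error $O(1/\sqrt{\eta t})$, with no logarithm and no condition number, although its features change with the covariance estimate. This rate is optimal and corrects the parameter term of the original theorem. For noisy targets, we determine the additional error floor caused by a constant learning rate $\eta$.

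## 1 Introduction

The covariance matrix of a multivariate time series can serve as a graph on which to filter the series. Spatiotemporal coVariance Neural Networks [1] are built on this idea. Their basic component, the spatiotemporal covariance filter (STVF), applies polynomials of the sample covariance to the last $T$ observations. The covariance and the polynomial coefficients are both updated as data arrive.

Let $e_t$ be the difference between the output of this online filter and that of the filter with the true covariance $C$ and optimal coefficients $h^*$. Theorem 1 of [1] states that, with probability at least $(1-e^{-\epsilon})(1-2e^{-u})$,

$$
\|e_t\|\le \frac{PTN}{\sqrt t}\Big(k_{\max}e^{\epsilon/2}+QG\|C\|\sqrt{\log N+u}\Big)+\frac{\|h^*\|^2}{2\eta t}+O\Big(\frac1t\Big).\tag{1}
$$

Here $P$ is a Lipschitz constant of the filter, $k_{\max}$ and $G$ depend on the data distribution, and $Q$ is absolute.

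This bound has three limitations. First, it grows with $NT$ and its remainder is not quantified. Second, its proof needs a condition on the sample eigenvalues and uses concentration results for independent samples. Third, its parameter term comes from a guarantee on the objective value of gradient descent for one fixed function. The online loss changes at every step, and we show that this term does not bound the parameter error in general.

**Contributions.** We analyze the two online updates jointly.

- **(C1) Sharp covariance term.** For independent centered data, we replace the first term of (1) by $e^{\epsilon/2}P\bar k\sqrt{T/t}$, where $\bar k\le k_{\max}$. We extend this bound to mixing time series.
- **(C2) Last iterate with an estimated graph.** We bound the parameter error by $O(\|h_1-h^*\|/\sqrt{\eta t})$, uniformly over covariance spectra. It improves to $O(1/t)$ when the coefficients are identifiable. We also treat noisy targets.
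- **(C3) Lower bounds.** We show that the covariance term for centered data, the parameter rate, its dependence on the confidence level, and the order of the noise floor cannot be improved.

## 2 Related Works

**Stability of covariance filters.** Covariance neural networks were introduced in [2] and are surveyed in [3]. The closest result to ours is (1), on which the recent transferability study [5] still relies. For a related Kronecker filter with fixed coefficients, [4] proves a bound of order $T^{3/2}PN/\sqrt M$ from $M$ independent windows.

**Last-iterate convergence.** For noiseless least squares with i.i.d. features, Varre et al. [6] obtained a squared error of order $1/t$ up to logarithms. Dereziński and Dong [7] proved the optimal $O(1/t)$ rate. Schliserman and Koren [8] extended it to larger steps, and handled noisy smooth convex losses up to logarithms. Analyses for dependent data [9–11] rely on a nondegenerate feature covariance.

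None of these covers the STVF. Its features use overlapping windows and can be arbitrarily ill-conditioned. They also depend on the entire past through the covariance estimate, so they are not stationary. We recover the rate of [7, 8] in this setting, for a smaller range of learning rates.

**Proof techniques.** Several of our ingredients are classical. Lemma 1 is the energy inequality of the LMS algorithm [12]. Comparing the last iterate with earlier ones follows [13]. Lemma 2 is a columnwise form of the Hilbert–Schmidt Lipschitz inequality [14]. Encoding a difference in a block-triangular matrix is standard for matrix functions [15], and freezing coefficients at dyadic scales is borrowed from Schauder theory. The new steps are a last-iterate bound for slightly nonsymmetric recursions and its use to follow a changing graph without logarithmic loss (Lemmas 5–7).

## 3 Problem Formulation

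Let $(x_s,y_s)_{s\in\mathbb Z}$ be a strictly stationary sequence of inputs and targets in $\mathbb R^N$. As in [1], we normalize $\|x_s\|\le1$. The input has mean $\mu$ and covariance $C=\sum_j\lambda_jv_jv_j^\top$, with orthonormal $v_j$. Starting from $\hat\mu_1=x_1$ and $\hat C_1=0$, the stationary estimator of [1] is

$$
\hat\mu_{t+1}=\frac{t\hat\mu_t+x_{t+1}}{t+1},\qquad
\hat C_{t+1}=\frac{t-1}{t}\hat C_t+\frac{(x_{t+1}-\hat\mu_t)(x_{t+1}-\hat\mu_t)^\top}{t+1}.\tag{2}
$$

For $t\ge2$ this is the unbiased sample covariance, so $\operatorname{tr}\hat C_t\le2$. Fix a constant $\bar\lambda$ that bounds $\|C\|$ and every $\|\hat C_t\|$ almost surely. The choice $\bar\lambda=2$ always works.

With $Z_s=(x_s-\mu)(x_s-\mu)^\top-C$, define

$$
k_j^2=\mathbb E\|Z_0v_j\|^2,\qquad \bar k^2=\sum_j\lambda_jk_j^2,\qquad k_\mu=\sum_j|v_j^\top\mu|\,k_j .
$$

For centered data, the $k_j$ are the kurtosis parameters of [1], and $k_\mu=0$. In general $\bar k\le k_{\max}:=\max_jk_j\le 2$ and $k_\mu\le2\|\mu\|$, because $\operatorname{tr}C\le1$ and $\sum_jk_j^2\le4$.

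**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector, $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. For a random matrix, the Frobenius norm is used inside this expectation. The letter $c$ and the symbol $\lesssim$ refer to absolute constants.

## 4 Online Spatiotemporal Covariance Filters

**Definition 1 (STVF [1]).** Given a matrix $0\preceq M\preceq\bar\lambda I$ and coefficients $h=(h_{kl})$, the filter output at time $s$ is

$$
A_s(M)h=\sum_{l=0}^{T-1}\sum_{k=0}^Kh_{kl}M^kx_{s-l}.
$$

Thus $A_s(M)$ is the matrix with columns $M^kx_{s-l}$. Set $R^2=T\big(\sum_{k=0}^K\bar\lambda^{2k}+\sum_{k=1}^Kk^2\bar\lambda^{2k-2}\big)$, which does not involve $N$. Bounding each column gives

$$
\|A_s(M)\|\le R,\qquad \|A_s(M)-A_s(M')\|\le R\|M-M'\|_F.\tag{3}
$$

**Online learning.** From a deterministic $h_1$, the coefficients follow $h_{s+1}=h_s-\eta\nabla\mathcal L_s(h_s)$. The error of interest is

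$$
e_t=A_t(\hat C_t)h_t-A_t(C)h^*.
$$

We treat $h^*$ as deterministic, as the proof of (1) does, and write $D=\|h_1-h^*\|$. We consider two losses:

$$
\text{tracking: }\ \mathcal L_s(h)=\tfrac12\|A_s(\hat C_s)(h-h^*)\|^2,\qquad
\text{forecasting: }\ \mathcal L_s(h)=\tfrac12\|A_s(\hat C_s)h-y_s\|^2 .
$$

The tracking loss is the objective used in the proof of (1) [1, App. B.1]. It does not involve $y_s$, which may then be set to zero. The forecasting loss covers observed targets such as $y_s=x_{s+1}$.

## 5 Stability Analysis

Let $\mathcal F_s$ be the $\sigma$-field generated by the stream up to time $s$. The uniform mixing coefficient $\phi(j)$ is the supremum of $|\mathbb P(B\mid A)-\mathbb P(B)|$ over $A\in\mathcal F_0$ of positive probability and events $B$ determined by the stream from time $j$ on.

**As. 1.** Each response $h_l^*(\lambda)=\sum_kh^*_{kl}\lambda^k$ is $P$-Lipschitz on $[0,\bar\lambda]$.

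**As. 2.** The dependence time $\tau=1+4\sum_{j\ge1}\sqrt{\phi(j)}$ is finite.

**As. 3.** The learning rate satisfies $0<\eta\le\Lambda^{-2}$, where $\Lambda=R(T+\tau)$.

As. 1 is the Lipschitz assumption of [1], imposed only on $h^*$. As. 2 holds for independent samples with $\tau=1$, and also for finite moving averages and uniformly ergodic Markov chains. As. 3 quantifies the small learning rate required in [1]. The norm and eigenvalue assumptions [1, As. 2–3] are not needed.

### 5.1 Stability under the tracking loss

Let $\nu\ge0$ be the smallest eigenvalue of $\mathbb E[A_0(C)^\top A_0(C)]$, with the convention $1/0=\infty$.

**Theorem 1.** *Let As. 1–3 hold, use the tracking loss, and set*

$$
\beta=P\sqrt\tau\Big(\sqrt{T\min\{T,\tau\}}\;\bar k+Tk_\mu\Big).
$$

*Then, for every $t\ge1$,*

$$
\big(\mathbb E\|e_t\|^2\big)^{1/2}\le
\underbrace{\frac{\beta}{\sqrt t}+\frac{cPT(T+\tau^2)}{t}}_{\text{covariance uncertainty}}
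+\underbrace{cD\min\Big\{\frac1{\sqrt{\eta t}},\frac{R}{\nu\eta t}\Big\}}_{\text{parameter suboptimality}}.\tag{4}
$$

*With probability at least $1-e^{-\epsilon}$, the error $\|e_t\|$ is at most $e^{\epsilon/2}$ times the right-hand side.*

*Proof.* See Appendix B.

For independent centered data with $\nu>0$, this reads

$$
\|e_t\|\le e^{\epsilon/2}P\bar k\sqrt{T/t}+O(1/t).
$$

The leading term is smaller than that of (1) by a factor of at least $N\sqrt T$. We comment on each quantity in turn.

*Number of variables.* For centered data, $k_j^2\le\lambda_j$ and so $\bar k\le\|C\|_F$. For data uniform on the unit sphere, $\beta$ is of order $P\sqrt{T/N}$, whereas the corresponding factor in (1) is of order $PT\sqrt N$.

*Temporal memory.* For centered data, $\beta$ is linear in $T$ only until the window reaches the dependence time. After that, errors at different lags partly cancel and $\beta$ grows as $\sqrt T$.

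*Close eigenvalues.* If $C$ has at most $K$ distinct eigenvalues, then $\nu=0$. More generally, $\nu$ can be arbitrarily small when eigenvalues cluster, which is the regime that motivates covariance filters. The bound $D/\sqrt{\eta t}$ is unaffected.

**Comparison with alternative bounds.** For independent centered data, the Hilbert–Schmidt inequality [14] alone gives the leading term $PT(\sum_jk_j^2/t)^{1/2}$. On the sphere this exceeds ours by a factor $\sqrt{NT}$. Even a lossless operator-norm estimate $PT\|\hat C_t-C\|$ has root mean square asymptotically at least $PTk_{\max}/\sqrt t$, which exceeds ours by at least $\sqrt T$.

### 5.2 Stability under the forecasting loss

**Theorem 2.** *Let As. 1–3 hold and use the forecasting loss. Suppose that $h^*$ minimizes $\mathbb E\|A_0(C)h-y_0\|^2$ and that $\|y_0-A_0(C)h^*\|\le\sigma$ almost surely. Then, for every $t\ge1$,*

$$
\big(\mathbb E\|e_t\|^2\big)^{1/2}\lesssim \frac{D}{\sqrt{\eta t}}+\Lambda\sigma\sqrt\eta+PT\tau\sqrt{\frac{\log 2t}{t}}.\tag{5}
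$$

*Proof.* See Appendix C.

The residuals need not be independent or conditionally centered, so the filter may be a misspecified model of the targets.

### 5.3 Optimality

**Proposition 1.**

*(a) Fix any centered distribution on the unit ball. Take $h_l^*(\lambda)=P\lambda$, $h_1=h^*$, and the tracking loss. For independent samples, $t\,\mathbb E\|e_t\|^2\to\beta^2$. For every integer $m\ge1$, there is also a Markov chain with this marginal for which $\tau\le9m$ and*

$$
\lim_{t\to\infty} t\,\mathbb E\|e_t\|^2\gtrsim P^2\bar k^2\,mT\min\{T,m\}\gtrsim\beta^2 .
$$

*In the remaining statements, $N=T=1$, $K=0$ and $\eta\le1$.*

*(b) For each $t$, there are independent centered data for which the tracking error satisfies $|e_t|\ge\frac D2\min\{1,(2\eta t)^{-1/2}\}$ surely.*

*(c) If $4\eta t\ge1$, there are independent centered data for which the tracking error satisfies $\mathbb P(|e_t|\ge D/2)\ge1/(8\eta t)$.*

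*(d) Let the $x_s$ be independent uniform signs, with $y_s=\sigma x_{s+1}$ and $h_1=h^*=0$. If $\eta(t-1)\ge1$, the forecasting error satisfies $\mathbb P(|e_t|\ge\sigma\sqrt{\eta/6})\ge1/12$.*

*Proof.* See Appendix D.

Part (a) shows that the leading constant in (4) is exact for independent centered data. Part (b), with $h_1=0$, $h^*=1$ and $\eta t>2$, shows that $\|h^*\|^2/(2\eta t)$ does not bound the parameter error. A $1/t$ rate therefore needs a distribution-dependent constant, as in (4). Part (c) shows that the factor $e^{\epsilon/2}$ is necessary in front of $D/\sqrt{\eta t}$.

Part (d) shows that (1) fails for the forecasting loss. By (b), (d) and (5), the best horizon-dependent choice of $\eta$ has worst-case forecasting error of exact order $t^{-1/4}$, with the other parameters held fixed.

## 6 Conclusion

We bounded the joint effect of online covariance estimation and online training on an STVF, for dependent data and arbitrary covariance spectra. In the setting of the proof of (1), the covariance term for centered data and the uniform parameter term are both optimal. We do not know whether the logarithm in (5) is necessary, and we have not optimized the range of learning rates. Nonlinear networks and distribution shifts are not covered.

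## A Auxiliary Results

Let $\xi_s=(x_s,\dots,x_{s-T+1},y_s)$ be the window at time $s$. A superscript $\circ$ denotes an independent copy of the stream. Put $\psi(j)=1$ for $0\le j<T$ and $\psi(j)=\phi(j-T+1)$ for $j\ge T$. With $\bar\tau=T+\tau$, we have

$$
\sum_{j\ge0}\sqrt{\psi(j)}\le\bar\tau,\qquad \sqrt\eta R\le1/\bar\tau\le1/2 .
$$

A random function of windows is *known at time $s$* if it is jointly measurable with respect to $\mathcal F_s$ and its arguments. Bounds on such functions are meant for all windows in a fixed set of probability one. We use three standard facts.

- **(F1)** Given $\mathcal F_s$, the law of the stream from time $s+j$ on is almost surely within total variation distance $\phi(j)$ of its unconditional law. This is an equivalent form of the definition of $\phi$. For $(\xi_i)_{i\ge s+j}$, the distance is at most $\psi(j)$.
- **(F2)** If centered random vectors $a,b$ depend on the stream up to time $s$ and from time $s+j$ on, respectively, then $|\mathbb E\langle a,b\rangle|\le2\sqrt{\phi(j)}\|a\|_2\|b\|_2$. This is Ibragimov's inequality [16], applied coordinatewise.
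- **(F3)** A sum of $n$ Hilbert-space martingale differences of norm at most $b$ has $L^4$ norm at most $cb\sqrt n$ [17].

**Lemma 1.** *If $\|U\|\le1$, then $\|z-U^\top(Uz+g)\|^2\le\|z\|^2-\|Uz\|^2+\|g\|^2$.*

*Proof.* The left side is at most $\|z\|^2-2\langle Uz,Uz+g\rangle+\|Uz+g\|^2$, which equals the right side. ∎

**Lemma 2.** *Let $f$ be $P$-Lipschitz on $[0,\bar\lambda]$ and let $0\preceq M,M'\preceq\bar\lambda I$. Every eigenvector $v$ of $M'$ satisfies $\|(f(M)-f(M'))v\|\le P\|(M-M')v\|$. Hence $\|f(M)-f(M')\|_F\le P\|M-M'\|_F$.*

*Proof.* If $M'v=\lambda v$, the first claim reads $\|(f(M)-f(\lambda)I)v\|\le P\|(M-\lambda I)v\|$. It follows by expanding $v$ in an eigenbasis of $M$. For the second claim, sum the squares over an eigenbasis of $M'$. ∎

**Lemma 3.** *Let $E_s=\hat C_s-C$ and $S_s=\sum_{i=1}^sZ_i$. Then*

$$
\|E_s\|_4\lesssim\frac\tau{\sqrt s},\qquad \Big\|E_s-\frac{S_s}s\Big\|_2\lesssim\frac{\tau^2}s,\qquad \|\hat C_s-\hat C_i\|_4\lesssim\frac{\tau\sqrt{s-i}}{i}\quad(i\le s\le2i).
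$$

*Proof.* Let $u_s$ be $Z_s$ or $x_s-\mu$. As in [18], write

$$
u_s=\sum_{j\ge0}\big(\mathbb E[u_s\mid\mathcal F_{s-j}]-\mathbb E[u_s\mid\mathcal F_{s-j-1}]\big).
$$

For fixed $j$, the summands are martingale differences in $s$. By (F1), their norm is at most $c\phi(j)$, where $\phi(0):=1$. By (F3), a sum of $n$ consecutive $u_s$ therefore has $L^4$ norm at most $c\tau\sqrt n$. In particular, $m_s=\hat\mu_s-\mu$ satisfies $\|m_s\|_4\lesssim\tau/\sqrt s$. The first two claims follow from $\|m_s\|\le2$ and the identity

$$
E_s=S_s/s-m_sm_s^\top+\hat C_s/s .
$$

For the third, put $G_s=(s-1)E_s$. By (2), $\|G_{s+1}-G_s-Z_{s+1}\|_F\lesssim\|m_s\|+1/s$. Summing gives $\|G_s-G_i\|_4\lesssim\tau\sqrt{s-i}$. Now use $(s-1)(\hat C_s-\hat C_i)=G_s-G_i-(s-i)E_i$. ∎

The next lemma says that a slowly changing adapted vector responds to the actual window almost as it would to an independent one.

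**Lemma 4.** *Let $Q(\xi)$ be a linear map known at time $0$, with $\|Q\|\le\rho$. Let $(w_i)_{i\ge0}$ be adapted and square integrable, and set $w_{-1}=0$. Define*

$$
d_i=\|w_i-w_{i-1}\|_2,\qquad X(i,s)=\|Q(\xi_s)w_i\|_2,\qquad Y(i)=\|Q(\xi_0^\circ)w_i\|_2 .
$$

*(a) With $\kappa=\rho\bar\tau\max_{i\le s}d_i$ and $Y^*=\max_{i\le s}Y(i)$,*

$$
X(s,s)\le Y^*+2\kappa,\qquad |X(s,s)^2-Y(s)^2|\le4\kappa(Y^*+\kappa).
$$

*(b) Suppose that only finitely many $w_i$ are nonzero. Put $X_j^2=\sum_iX(i,i+j)^2$, $Y^2=\sum_iY(i)^2$ and $\kappa=\rho\bar\tau(\sum_id_i^2)^{1/2}$. Then $Y$ and all $X_j$, $j\ge0$, are at most $X_0+7\kappa$.*

*Proof.* Fix $0\le a\le s$. Let $\pi$ be the law of $\xi_s$, and let $\pi_a$ be its law given $\mathcal F_a$. By (F1), the positive and negative parts of $\pi_a-\pi$ have mass at most $\psi(s-a)$. They are dominated by $\pi_a$ and $\pi$, respectively. Integrate

$$
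\|Qw_a\|^2-\|Qw_{a-1}\|^2=\langle Q(w_a-w_{a-1}),Q(w_a+w_{a-1})\rangle
$$

against $\pi_a-\pi$. By Cauchy–Schwarz, the absolute value of the integral is at most

$$
\rho\|w_a-w_{a-1}\|\sqrt{\psi(s-a)}\,\big(\|Q(w_a+w_{a-1})\|_{L^2(\pi_a)}+\|Q(w_a+w_{a-1})\|_{L^2(\pi)}\big).
$$

Take expectations and telescope over $a$. For $i\le s$, this gives

$$
|X(i,s)^2-Y(i)^2|\le\rho\sum_{a=0}^i\sqrt{\psi(s-a)}\,d_a\big[X(a,s)+X(a-1,s)+Y(a)+Y(a-1)\big].\tag{6}
$$

For (a), put $X^*=\max_{i\le s}X(i,s)$. The right side of (6) is at most $2\kappa(X^*+Y^*)$. Hence $X^*\le Y^*+2\kappa$, and both claims follow.

For (b), put $X^*=\sup_jX_j<\infty$. Set $s=i+j$ in (6) and sum over $i$. Group the terms by the value of $s-a$ and apply Cauchy–Schwarz in $a$. This yields $|X_j^2-Y^2|\le2\kappa(X^*+Y)$, so $X^*\le Y+2\kappa$. The case $j=0$ then gives $Y^2\le X_0^2+4\kappa Y+4\kappa^2$, whence $Y\le X_0+5\kappa$. ∎

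## B Proof of Theorem 1

Put $\theta_s=h_s-h^*$ and $b_s=(A_s(\hat C_s)-A_s(C))h^*$. Both losses lead to the recursion

$$
\theta_{s+1}=\theta_s-\eta A_s(\hat C_s)^\top r_s,\qquad r_s=A_s(\hat C_s)\theta_s-g_s(\hat C_s).\tag{7}
$$

For tracking, $g_s=0$, and we set $\sigma=\Gamma=0$. For forecasting, $g_s(M)=y_s-A_s(M)h^*$, and we set $\Gamma=PT$. In both cases, using Lemma 2,

$$
\|g_s(C)\|\le\sigma,\qquad\|g_s(M)-g_s(M')\|\le\Gamma\|M-M'\|_F.\tag{8}
$$

Lemma 1 gives

$$
\|\theta_{s+1}\|^2+\eta\|A_s(\hat C_s)\theta_s\|^2\le\|\theta_s\|^2+\eta\|g_s(\hat C_s)\|^2,\tag{9}
$$

and the same holds when (7) is run with any other matrices $0\preceq M\preceq\bar\lambda I$. For tracking, $e_t=r_t+b_t$, and we bound the two terms separately.

### B.1 Parameter suboptimality error

Lemmas 5 and 6 start at time $0$, but by stationarity they apply from any starting time.

**Lemma 5.** *Fix $n\ge0$ and put $\rho=1/\bar\tau+\frac12(n+1)^{-1/2}\le1$. Let $U,V$ be matrix-valued functions of a window, known at time $0$, with*

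$$
\|U\|,\|V\|\le\rho,\qquad\|U-V\|\le(n+1)^{-1/2}.
$$

*Write $U_s=U(\xi_s)$ and $V_s=V(\xi_s)$. If $z_0$ is $\mathcal F_0$-measurable and $z_{s+1}=z_s-U_s^\top V_sz_s$, then $\|V_nz_n\|_2\lesssim\|z_0\|_2/\sqrt{n+1}$.*

*Proof.* Lemma 1 gives

$$
\|z_{s+1}\|^2+\|U_sz_s\|^2\le(1+\|U_s-V_s\|^2)\|z_s\|^2.\tag{10}
$$

Consequently, on every sample path,

$$
\max_{s\le2n}\|z_s\|\le e\|z_0\|,\qquad\sum_{s\le2n}\|z_{s+1}-z_s\|^2\le\sum_{s\le2n}\|V_sz_s\|^2\lesssim\|z_0\|^2.\tag{11}
$$

If $n+1\le\bar\tau^2$, then $\rho\le2/\sqrt{n+1}$ and the claim follows. We may therefore assume $\rho\bar\tau\le2$.

Keep $n$ fixed. For $m\le n$, let $a_m$ be the supremum of $\|V_mz_m\|_2$ over all $U,V$ as in the statement and all $\mathcal F_0$-measurable $z_0$ with $\|z_0\|_2\le1$. By (11), $a_m\le e$. Fix such a system, an index $m\le n$, and an integer $1\le k\le m/4$.

*Step 1: there is a time after which the state moves little.* Apply Lemma 4(b) with $Q=V$ and $w_i=z_i\mathbf 1\{i\le m\}$. By (11),

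$$
\sum_{s\le m}\|V_{s+j}z_s\|_2^2\lesssim1\qquad\text{for all }j\ge0.\tag{12}
$$

For fixed $s$, the displacement $u_j=z_{s+j}-z_s$ satisfies

$$
u_{j+1}=u_j-U_{s+j}^\top\big(U_{s+j}u_j+(V_{s+j}-U_{s+j})u_j+V_{s+j}z_s\big).
$$

By Lemma 1, $\|u_{j+1}\|^2\le(1+\frac2{n+1})\|u_j\|^2+2\|V_{s+j}z_s\|^2$. Hence $\max_{j\le2k}\|u_j\|^2\lesssim\sum_{j<2k}\|V_{s+j}z_s\|^2$. Averaging over $0\le s\le m/4$ and using (12), we find a deterministic $s\le m/4$ such that

$$
\max_{j\le2k}\|z_{s+j}-z_s\|_2\lesssim\sqrt{k/m}.\tag{13}
$$

*Step 2: the final output is comparable to later outputs.* Put $p=m-s-k\in[m/2,m]$. Let $G_j$ be the linear map from the state at time $s+j$ to the output $Vz$ at time $s+j+p$. Then $\|G_j\|\le e\rho$, and $G_j$ is the same function of $(\xi_{s+j},\dots,\xi_{s+j+p})$ for every $j$.

Let $k\le j\le2k$. Given $\mathcal F_s$, use (F1) to compare both $G_j$ and $G_k$ with this function evaluated on the independent stream. Since $\psi$ is nonincreasing, $\sqrt{\psi(k)}\le\bar\tau/k$, and so

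$$
\big|\|G_jz_s\|_2^2-\|G_kz_s\|_2^2\big|\lesssim\rho^2\psi(k)\lesssim1/k .
$$

Next, apply the definition of $a_p$ from time $s+j$. By (13),

$$
\|G_j(z_{s+j}-z_s)\|_2\lesssim a_p\sqrt{k/m}.
$$

Finally, $G_jz_{s+j}=V_{m+j-k}z_{m+j-k}$. By (11), this vector has $L^2$ norm at most $c/\sqrt k$ for some $j\in[k,2k]$. For $j=k$, it equals $V_mz_m$. Combining the three estimates gives

$$
a_m\le\frac c{\sqrt k}+c\sqrt{\frac km}\max_{m/2\le p\le m}a_p .
$$

*Step 3: absorbing the last term.* Let $S=\max_{m\le n}\sqrt{m+1}\,a_m<\infty$. Take $k=\lfloor\epsilon_0m\rfloor$, where $\epsilon_0\le1/4$ is a sufficiently small absolute constant. For $m\ge1/\epsilon_0$, we obtain $\sqrt{m+1}\,a_m\le c/\sqrt{\epsilon_0}+S/2$. For smaller $m$, this follows from $a_m\le e$. Hence $S\lesssim1$. ∎

Allowing $U\ne V$ lets us apply Lemma 5 to the difference of two learning runs.

**Lemma 6.** *Consider $\theta_{s+1}=\theta_s-\eta A_s^\top r_s$, with $r_s=A_s\theta_s-g_s$, and a second such recursion marked by primes. Suppose that $\|A_s\|,\|A'_s\|\le R$ and $\|g_s\|\le\bar g$. For $n\ge0$ and $\delta,\gamma\ge0$, put*

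$$
\omega=\sqrt{\eta(n+1)},\qquad F=\|\theta_0'-\theta_0\|/\omega+\delta(\|\theta_0\|+\omega\bar g)+\gamma .
$$

*(a) If $\sum_{s<n}\|A_s'-A_s\|^2\le n\delta^2$ and $\sum_{s<n}\|g_s'-g_s\|^2\le n\gamma^2$, then $\|\theta_n'-\theta_n\|\lesssim\omega F$.*

*(b) Suppose that $A_s,A_s',g_s,g_s'$ are the values at $\xi_s$ of functions known at time $0$. Suppose that these functions satisfy $\|A\|,\|A'\|\le R$, $\|g\|\le\bar g$, $\|A'-A\|\le\delta$ and $\|g'-g\|\le\gamma$. If $\theta_0,\theta_0',\bar g,\delta,\gamma$ are $\mathcal F_0$-measurable, then $\|r_n'-r_n\|_2\lesssim\|F\|_2$.*

*Proof.* By taking limits, we may assume $\delta,\gamma>0$. Set $B_s=A_s'-A_s$, $\alpha=4\omega\delta$ and $\zeta=4\omega(\alpha\bar g+\gamma)$. Define

$$
z_s=\begin{pmatrix}\alpha\theta_s\\ \theta_s'-\theta_s\\ \zeta\end{pmatrix},\quad
U_s=\sqrt\eta\begin{pmatrix}A_s&B_s/\alpha&0\\0&A_s'&0\end{pmatrix},\quad
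V_s=\sqrt\eta\begin{pmatrix}A_s&0&-\alpha g_s/\zeta\\B_s/\alpha&A_s'&-(g_s'-g_s)/\zeta\end{pmatrix}.
$$

Direct multiplication gives $V_sz_s=\sqrt\eta\,(\alpha r_s,\;r_s'-r_s)$ and $z_{s+1}=z_s-U_s^\top V_sz_s$. Also $\|z_0\|\lesssim\omega F$. With

$$
u_s=\sqrt\eta\,\Big(\frac{\|B_s\|}\alpha+\frac{\alpha\|g_s\|+\|g_s'-g_s\|}\zeta\Big),
$$

we have $\|U_s-V_s\|\le u_s$ and $\|U_s\|,\|V_s\|\le1/\bar\tau+u_s$.

In case (a), $\sum_{s<n}u_s^2\le1/4$. Thus $\|U_s\|\le1$, and (10) gives $\|z_n\|\lesssim\|z_0\|$. In case (b), $u_s\le\frac12(n+1)^{-1/2}$ for every window, and Lemma 5 applies. ∎

We now remove the dependence of the features on $\hat C_s$. Put $t_0=\lceil t/2\rceil$. Let $\bar r_t$ be the residual at time $t$ when (7) is restarted from $\theta_{t_0}$ at time $t_0$, with $C$ in place of every $\hat C_s$.

**Lemma 7.** *For either loss,*

$$
\|r_t-\bar r_t\|_2\lesssim\frac{\tau(R\Theta+\Gamma)}{\sqrt t},\qquad\text{where }\ \Theta=\max_{s\le t}\|\theta_s\|_4+\sigma\sqrt{\eta t}+\Gamma\tau\sqrt\eta .
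$$

*Proof.* Set $n_0=t-t_0$ and $n_{i+1}=\lfloor n_i/2\rfloor$, stopping when $n_J=0$. Put $t_i=t-n_i$. Run $i$ starts from $\theta_{t_i}$ at time $t_i$ and keeps the covariance fixed at $\hat C_{t_i}$. Denote its residual at time $t$ by $r^{(i)}$, so that $r^{(J)}=r_t$.

Fix $i<J$. Let $d_i$ be $\|\hat C_{t_{i+1}}-\hat C_{t_i}\|_F$ plus the root mean square of $\|\hat C_s-\hat C_{t_i}\|_F$ over $t_i\le s<t_{i+1}$. Define

$$
\bar g_i=\sigma+\Gamma\|E_{t_i}\|_F,\qquad F_i=d_i\big[R(\|\theta_{t_i}\|+\sqrt{\eta t}\,\bar g_i)+\Gamma\big].
$$

These quantities are $\mathcal F_{t_{i+1}}$-measurable. Lemma 3 and Hölder's inequality give $\|F_i\|_2\lesssim\tau\sqrt{n_i}\,(R\Theta+\Gamma)/t$.

Apply Lemma 6(a) to run $i$ and the true recursion on $[t_i,t_{i+1}]$. By (3) and (8), we may take $\delta=Rd_i$ and $\gamma=\Gamma d_i$. At time $t_{i+1}$, the state of run $i$ is therefore within $c\sqrt{\eta n_i}\,F_i$ of $\theta_{t_{i+1}}$. By (9), its norm is at most $\|\theta_{t_i}\|+\sqrt{\eta t}\,\bar g_i$.

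From time $t_{i+1}$ on, runs $i$ and $i+1$ both use fixed matrices known at that time. Since $n_{i+1}+1\ge n_i/2$, Lemma 6(b) yields

$$
\|r^{(i+1)}-r^{(i)}\|_2\lesssim\|F_i\|_2\lesssim\frac{\tau\sqrt{n_i}}t(R\Theta+\Gamma).
$$

These bounds sum to the claimed order, because $\sum_i\sqrt{n_i}\lesssim\sqrt t$. The remaining difference $r^{(0)}-\bar r_t$ obeys the claimed bound by Lemma 3 and Lemma 6(b), applied from time $t_0$ with $\bar g=\sigma$, $\delta=R\|E_{t_0}\|_F$ and $\gamma=\Gamma\|E_{t_0}\|_F$. ∎

**The uniform rate.** For tracking, (9) shows that $\|\theta_s\|$ is nonincreasing, so $\Theta=D$. Lemma 5 with $U_s=V_s=\sqrt\eta A_s(C)$ gives $\|\bar r_t\|_2\lesssim D/\sqrt{\eta t}$. Since $\tau R\le1/\sqrt\eta$, Lemma 7 gives

$$
\|r_t\|_2\lesssim D/\sqrt{\eta t}.\tag{14}
$$

**The rate when $\nu>0$.** Assume $D>0$. Apply Lemma 4(b) with $Q(\xi_i)=A_i(C)$ and $w_i=\theta_i\mathbf 1\{s\le i<2s\}$. Then $Y^2\ge\nu s\|\theta_{2s}\|_2^2$.

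By (9), $\eta\sum_{i\ge s}\|r_i\|^2\le\|\theta_s\|^2$, and hence $\kappa^2\lesssim\|\theta_s\|_2^2/\eta$. By (3), Lemma 3 and $\|\theta_s\|_4^2\le D\|\theta_s\|_2$,

$$
X_0^2\lesssim\sum_{i=s}^{2s-1}\big(\|r_i\|_2^2+R^2\|E_i\|_4^2\|\theta_s\|_4^2\big)\lesssim D\|\theta_s\|_2/\eta .
$$

Thus $q_s=\nu\eta s\|\theta_s\|_2/D$ satisfies $q_{2s}^2\le cq_s$. Since $q_1\le\eta R^2\le1$, the sequence $q_s$ is bounded by an absolute constant along powers of two. Monotonicity of $\|\theta_s\|$ extends this to all $s$. Therefore

$$
\|r_t\|_2\le R\|\theta_t\|_2\lesssim RD/(\nu\eta t).\tag{15}
$$

### B.2 Covariance uncertainty error

Let $\Delta_{i,l}=h_l^*(\hat C_i)-h_l^*(C)$. We apply Lemma 4(a) with $s=t$, $w_0=0$, and

$$
w_i=\frac it(\Delta_{i,l})_{l<T},\qquad Q(\xi_s)(W_l)_{l<T}=\sum_lW_lx_{s-l}.
$$

Tuples of matrices carry the Frobenius norm. Then $\|Q\|\le\sqrt T$ and $X(t,t)=\|b_t\|_2$. By (2), $\|\hat C_{i+1}-\hat C_i\|_F\le6/i$. Lemma 2 therefore gives $d_i\lesssim P\sqrt T/t$, and so $\kappa\lesssim PT\bar\tau/t$.

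To bound $Y(i)$, fix $\hat C_i$ and average over the independent window. Using the better of (F2) and Cauchy–Schwarz, and then Lemma 2,

$$
\mathbb E^\circ\Big\|\sum_l\Delta_{i,l}(x^\circ_{-l}-\mu)\Big\|^2
\le\min\{T,\tau\}\sum_{l,j}\lambda_j\|\Delta_{i,l}v_j\|^2
\le P^2T\min\{T,\tau\}\|E_iC^{1/2}\|_F^2 .
$$

Lemma 2 also gives $\|\sum_l\Delta_{i,l}\mu\|\le PT\sum_j|v_j^\top\mu|\,\|E_iv_j\|$. Hence $Y(i)\le(i/t)\|\mathcal N(E_i)\|_2$ for the seminorm

$$
\mathcal N(E)=P\sqrt{T\min\{T,\tau\}}\,\|EC^{1/2}\|_F+PT\sum_j|v_j^\top\mu|\,\|Ev_j\|\le2PT\|E\|_F .
$$

By (F2), $\|S_iv_j\|_2^2\le\tau ik_j^2$, so $\|\mathcal N(S_i/i)\|_2\le\beta/\sqrt i$. Lemma 3 then gives $Y^*\le\beta/\sqrt t+cPT\tau^2/t$. We conclude from Lemma 4(a) that

$$
\|b_t\|_2\le\frac\beta{\sqrt t}+\frac{cPT(T+\tau^2)}t.\tag{16}
$$

Combining (14)–(16) proves (4). The probability bound is Markov's inequality for $\|e_t\|^2$. ∎

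## C Proof of Theorem 2

Write $\mathcal E$ for the right side of (5) and $\varepsilon_s=g_s(C)$. Then $e_t=r_t+\varepsilon_t$. Optimality of $h^*$ gives $\mathbb E[A_s(C)^\top\varepsilon_s]=0$. By Lemmas 2 and 3, $\|b_s\|_4\lesssim PT\tau/\sqrt s$.

**Removing the estimated covariance.** Since $g_s(\hat C_s)=\varepsilon_s-b_s$, summing (9) gives

$$
\Theta\lesssim D+\sigma\sqrt{\eta t}+PT\tau\sqrt{\eta\log2t}.
$$

Lemma 7 and $\tau R\le\Lambda\le1/\sqrt\eta$ yield $\|r_t-\bar r_t\|_2\lesssim\mathcal E$. It remains to bound $\bar r_t+\varepsilon_t$.

**An energy bound in expectation.** Put $p_s=A_s(\hat C_s)\theta_s$, so that $r_s=p_s+b_s-\varepsilon_s$. We claim that, for every $n$,

$$
W^2:=\max_{s\le n+1}\|\theta_s\|_2^2+\eta\sum_{s\le n}\|p_s\|_2^2\ \lesssim\ W_0^2:=D^2+\eta\sum_{s\le n}\|b_s\|_2^2+\eta^2\Lambda^2\sigma^2n.\tag{17}
$$

Expanding (7) and using $\eta R^2\le1/4$,

$$
\|\theta_{s+1}\|^2\le\|\theta_s\|^2-\eta\|p_s\|^2+5\eta\|b_s\|^2+3\eta^2R^2\sigma^2+2\eta\langle p_s,\varepsilon_s\rangle .
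$$

Split $p_s$ into $A_s(C)\theta_s$ and $(A_s(\hat C_s)-A_s(C))\theta_s$. In the first part, substitute $\theta_s=\theta_1-\eta\sum_{i<s}A_i(\hat C_i)^\top r_i$. The vector $\theta_1$ is deterministic, the $i$th summand is $\mathcal F_i$-measurable, and (F1) gives $\|\mathbb E[A_s(C)^\top\varepsilon_s\mid\mathcal F_i]\|\le2R\sigma\psi(s-i)$. For the second part, use (3) and Lemma 3. Together,

$$
|\mathbb E\langle p_s,\varepsilon_s\rangle|\le2\eta R^2\sigma\sum_{i<s}\psi(s-i)\|r_i\|_2+\frac{cR\tau\sigma}{\sqrt s}\|\theta_s\|_2 .
$$

Moreover, $\sum_{i\le n}\|r_i\|_2\le\sqrt{n/\eta}\,(W+W_0)+n\sigma$. It follows that $\eta\sum_{s\le n}|\mathbb E\langle p_s,\varepsilon_s\rangle|\lesssim W_0W+W_0^2$. Thus $W^2\lesssim W_0^2+W_0W$, which proves (17). The same proof applies with $C$ in place of every $\hat C_s$, in which case $b_s=0$.

**The run with the true covariance.** We have $\bar r_t+\varepsilon_t=A_t(C)\bar\theta_t$, where $\bar\theta$ is the restarted run. By linearity, $\bar\theta$ is the sum of an unforced run from $\theta_{t_0}$ and a forced run from zero. By Lemma 5 and (17), the unforced run contributes at most $c\|\theta_{t_0}\|_2/\sqrt{\eta t}\lesssim\mathcal E$.

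Let $(u_s)$ be the forced run with matrix $C$ and $u_1=0$, and put $f_j=\|A_{1+j}(C)u_{1+j}\|_2$. By stationarity, the remaining contribution is $f_{n_0}$, where $n_0=t-t_0$. Split this run at time $1+j$ into its unforced and forced parts. Lemma 5 gives

$$
f_{n_0}\le f_{n_0+j}+c\|u_{1+j}\|_2/\sqrt{\eta t}.
$$

Apply (17) to $(u_s)$ with $n=2t$. It gives $\|u_{1+j}\|_2\lesssim\eta\Lambda\sigma\sqrt t$ for all $0\le j<t$, and $f_{n_0+j}\lesssim\Lambda\sigma\sqrt\eta$ for at least one such $j$. Hence $f_{n_0}\lesssim\Lambda\sigma\sqrt\eta$, which completes the proof. ∎

## D Proof of Proposition 1

**(a)** At each step, keep the previous observation with probability $a=1-1/m$, and otherwise draw a fresh one. The case $m=1$ gives independent samples. We have $\phi(j)\le a^j$, so $\tau\le1+8m\le9m$. Every centered function of this chain has autocovariance $a^j$ times its covariance at lag $j$.

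Since $h_1=h^*$, we have $e_t=b_t$. In the notation of Appendix B.2,

$$
Y(t)^2=P^2\sum_{l,l'<T}a^{|l-l'|}\;\mathbb E\|E_tC^{1/2}\|_F^2 .
$$

By Lemma 3, $t\,\mathbb E\|E_tC^{1/2}\|_F^2\to\bar k^2\sum_{j\in\mathbb Z}a^{|j|}=(2m-1)\bar k^2$. By Lemma 4(a), $\|b_t\|_2^2-Y(t)^2=O(t^{-3/2})$. Therefore

$$
t\,\mathbb E\|e_t\|^2\longrightarrow P^2\bar k^2(2m-1)\sum_{l,l'<T}a^{|l-l'|}.
$$

For $m=1$, the limit is $P^2\bar k^2T=\beta^2$. In general $a^j\ge1/2$ for $j\le m/2$, so the double sum is at least a constant times $T\min\{T,m\}$.

**(b)** Take $x_s=\pm\sqrt q$ with independent uniform signs, where $q=\min\{1,1/(2\eta t)\}$. Then $|e_t|=D\sqrt q\,(1-\eta q)^{t-1}\ge D\sqrt q/2$.

**(c)** Independently for each $s$, let $x_s$ be a uniform sign with probability $q=1/(4\eta t)$, and zero otherwise. Then $|\theta_t|\ge D(1-\eta\sum_{s<t}x_s^2)$. By Markov's inequality, this is at least $D/2$ with probability at least $1/2$. Independently of that event, $|x_t|=1$ with probability $q$.

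**(d)** The update is $h_{s+1}=(1-\eta)h_s+\eta\sigma x_sx_{s+1}$, and the products $x_sx_{s+1}$ are independent uniform signs. Hence

$$
\mathbb Ee_t^2=\sigma^2\eta\,\frac{1-(1-\eta)^{2(t-1)}}{2-\eta}\ge\frac{\sigma^2\eta}3,\qquad\mathbb Ee_t^4\le3(\mathbb Ee_t^2)^2 .
$$

The Paley–Zygmund inequality gives $\mathbb P(e_t^2\ge\frac12\mathbb Ee_t^2)\ge1/12$. ∎
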